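# Restricted invertibility near the worst hyperplane: the price of stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an $n\times p$ Gaussian matrix with normalized columns, where $n\to\infty$, $p/n\to\infty$ and $\log p=o(n)$. Chrétien's index measures how close to the worst hyperplane one can find $s$ columns with smallest singular value at least $\rho$. For $s\le\beta n$, with fixed $\beta<(1-\rho)^2$, we determine how bad the hyperplane can be when it depends stably on the matrix. A rule whose output moves by at most $(n/p)^b$, $0\le b\le1$, under noise of level $\tau\gg n\log(p/n)/p^2$ attains at best the fraction $1-b$ of the index. Both the fraction and the order of the noise level are sharp. If also $\log^3(p/n)=o(n)$, normalized polynomials of degree $n(p/n)^{2-\vartheta}$, for fixed $\vartheta>0$, beat Bang's plank lemma by at most a constant factor. They therefore miss the index by a factor of order at least $\log(p/n)$, whereas degree $O(n(p/n)^2\log^2p)$ suffices to attain it asymptotically.

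## 1. Introduction

Let $X\in\mathbb R^{n\times p}$ have unit columns $X_1,\dots,X_p$. For $s\le n$, $\rho\in(0,1)$ and a unit vector $v$, put
$$\Gamma(X,v)=\min\big\{\|X_I^tv\|_\infty:\ |I|=s,\ \sigma_{\min}(X_I)\ge\rho\big\},\qquad \gamma_{s,\rho}(X)=\sup_{\|v\|=1}\Gamma(X,v),$$
with $\min\emptyset=\infty$. Chrétien [4, 5] introduced the index $\gamma_{s,\rho}$. In his application to the LASSO, the supremum is needed because $v$ is itself computed from $X$. This paper asks how much of that supremum a computed vector can realize.

### 1.1. The constrained problem and its algorithmic side

Without the vector $v$, the selection of $I$ is the restricted invertibility problem of Bourgain and Tzafriri [3]. We shall use the following form of their theorem.

**Theorem 1.1** (Spielman and Srivastava [15]). *Let $M$ be a nonzero matrix with $m$ columns and let $t\in(0,1)$. There is a set $I$ with $|I|\ge\lfloor t^2\|M\|_F^2/\|M\|^2\rfloor$ and $\sigma_{\min}(M_I)\ge(1-t)\|M\|_F/\sqrt m$.*

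For $s=1$, maximizing $\Gamma(X,\cdot)$ is the furthest hyperplane problem [12]. With random columns, it is the spherical analogue of the u-function perceptron of [1]. Bang's sign-flipping argument [2] then finds a vector with $\Gamma(X,v)\gtrsim\sqrt n/p$ in polynomial time (Section 3.1).

In particular, the bound $\gamma_{s,\rho}(X)\le80\log(p)/p$ asserted in [4] cannot hold as stated: take $s=1$, $p=n^2$ and $n$ large. The ratio of Gamma functions in the density used there has order $\sqrt n$, not $n$. The correct order of the index is $\sqrt n\log(p/n)/p$, and the question is whether an algorithm can gain this logarithm over Bang's lemma.

The main tool for such questions is the overlap gap method [7, 14, 6]. Huang and Sellke developed a branching version for Lipschitz algorithms [9], and a correlation inequality which treats polynomials of degree up to $o(n)$ [10]. The closest result to ours is due to Huang, Sellke and Sun [11], who characterize the exact performance of Lipschitz algorithms in a broad class of perceptron models at fixed $p/n$. Here $p/n$ may grow faster than any power of $n$, the rules need not be continuous, and the answers are explicit.

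### 1.2. Main results

Let $G$ be an $n\times p$ standard Gaussian matrix and let $X_j=G_j/\|G_j\|$. With $G'$ an independent copy of $G$, set
$$G^\tau=e^{-\tau}G+\sqrt{1-e^{-2\tau}}\,G'.$$
We write
$$\alpha=\frac pn,\qquad \ell=\log\alpha,\qquad \gamma_*=\sqrt{\frac\pi2}\,\frac{\sqrt n\,\ell}{p},\qquad \tau_*=\frac{n\ell}{p^2}.$$
Fix $\rho\in(0,1)$ and $0<\beta<(1-\rho)^2$. Our standing assumption is
$$n\to\infty,\qquad \alpha\to\infty,\qquad \log p=o(n),\qquad 1\le s\le\beta n.\tag{H}$$
"With high probability" (w.h.p.) means with probability tending to one.

**Definition 1.2.** A *rule* is a unit vector $v(G)$ depending measurably on $G$ and on an independent random seed. A sequence of rules is *$(\tau,\delta)$-stable* if
$$\mathbb P\big(\|v(G)-v(G^\tau)\|>\delta\big)\to0,$$
where the same seed is used twice. The parameters $\tau$ and $\delta$ may depend on $n$. No limit is placed on running time.

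**Theorem 1.3.** *Assume (H). Then $\gamma_{s,\rho}(X)/\gamma_*\to1$ in probability, and the following hold.*

1. *Let $\tau/\tau_*\to\infty$ and fix $b\in[0,1]$. Every $(\tau,\alpha^{-b})$-stable rule satisfies*
$$\Gamma(X,v(G))\le(1-b+o(1))\,\gamma_*\quad\text{w.h.p.},$$
*and some such rule satisfies $\Gamma(X,v(G))\ge(1-b-o(1))\gamma_*$ w.h.p.*
2. *Let $\tau/\tau_*\to0$. Some $(\tau,0)$-stable rule satisfies $\Gamma(X,v(G))\ge(1-o(1))\gamma_*$ w.h.p.*

The optimal rule in part 1 searches a fixed cap of diameter at most $\alpha^{-b}$. Thus, to first order, stability under noise just above $\tau_*$ costs as much as never leaving that cap.

At $b=1$, Theorem 1.3 gives only $o(\gamma_*)$. The next theorem removes the whole logarithm. Call a polynomial map $F:\mathbb R^{n\times p}\to\mathbb R^n$ *normalized* if $\mathbb E\|F(G)\|^2\le1$, and write $\widehat F=F/\|F\|$.

**Theorem 1.4.** *Assume (H) and $\ell^3=o(n)$. There is a constant $C=C(\rho,\beta)$ such that the following hold.*

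1. *Bang's algorithm uses polynomially many arithmetic operations and w.h.p. returns $v$ with $\Gamma(X,v)\ge(\frac12-o(1))\sqrt n/p$.*
2. *If $\tau/(\ell^2\tau_*)\to\infty$, every $(\tau,n/p)$-stable rule satisfies $\Gamma(X,v(G))\le C\sqrt n/p$ w.h.p.*
3. *Fix $\vartheta,\mu\in(0,1)$. Every normalized $F$ of degree at most $n\alpha^{2-\vartheta}$ satisfies*
$$\mathbb P\Big(\|F(G)\|\ge\mu\ \text{ and }\ \Gamma(X,\widehat F(G))>C\sqrt n/p\Big)\to0.$$
4. *Some normalized $F$ of degree $O(n\alpha^2\log^2p)$ satisfies $\|F(G)\|\ge\frac12$ and $\Gamma(X,\widehat F(G))\ge(1-o(1))\gamma_*$ w.h.p.*

When $p=n^a$ with $a>1$, polynomials thus pass from at most a constant times Bang's value to the optimum at degree $(p^2/n)\,n^{o(1)}$. These results concern stability and degree. They are not lower bounds for all polynomial-time algorithms, and we do not claim that Bang's algorithm is stable.

The obstruction behind both theorems applies to any forbidden interval.

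**Corollary 1.5.** *There is an absolute constant $C_0$ with the following property. Fix $\mu>0$ and an interval $\mathcal I\subset\mathbb R$, bounded or not, of standard Gaussian measure $\varepsilon_{\mathcal I}>0$. Let $n\to\infty$ with $p\ge C_0n/\varepsilon_{\mathcal I}$, and let $F$ be normalized of degree $o(n)$. Then w.h.p. either $\|F(G)\|<\mu$, or at least $n$ of the numbers $\langle G_j,\widehat F(G)\rangle$ lie in $\mathcal I$.*

The case $\mathcal I=(-\infty,\kappa)$ with $\kappa<0$ is the negative spherical perceptron. Let $\Phi$ be the Gaussian distribution function. Montanari, Zhong and Zhou [13] showed that, as $\kappa\to-\infty$, solutions exist up to $p/n\sim\log|\kappa|/\Phi(\kappa)$, while a linear program finds one up to $p/n\sim1/\Phi(\kappa)$. They asked whether this gap is a computational barrier. By Corollary 1.5, normalized polynomials of degree $o(n)$ improve on their linear program by at most an absolute constant factor.

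**Standard facts.** We use Gaussian concentration, volumetric bounds on nets, and the bound $\sqrt a+\sqrt{a'}$ on the expected norm of an $a\times a'$ Gaussian matrix [17]. Under (H), w.h.p. $\|G_j\|=(1+o(1))\sqrt n$ uniformly in $j$. The semigroup $P_\tau f(G)=\mathbb E[f(G^\tau)\mid G]$ multiplies the Hermite component of degree $d$ by $e^{-d\tau}$.

Let $\nu$ be the uniform probability on the sphere and $\Pi_u$ the projection onto $u^\perp$. The function
$$\operatorname{sn}(u,v)=\sqrt{1-\langle u,v\rangle^2}=\|uu^t-vv^t\|$$
is a pseudometric on the sphere, and
$$\nu\{v:\operatorname{sn}(u,v)\le\theta\}\le\theta^{n-1}.\tag{1}$$

## 2. Proof of Theorem 1.3

### 2.1. An obstruction to stability

Fix $\eta\in(0,1/12]$ and an integer $B\ge1$, and put $m=Bn$. Let $J$ be a closed interval of length $r\in[e^{-n},1]$ contained in $[-1/r,1/r]$. Let $\varepsilon$ be its Gaussian measure and set
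$$K=p\varepsilon/n.$$
A unit vector $v$ is *deficient* for $G$ if fewer than $m$ of the numbers $\langle G_j,v\rangle$ lie within distance $\eta r$ of $J$. The following statement does not need (H).

**Proposition 2.1.** *There are $K_0\ge2$ and $c>0$, depending only on $\eta$ and $B$, such that the following holds for $K\ge K_0$. Let $\mathcal S$ be a measurable set of matrices, and let $v$ be a measurable map such that $v(G)$ is deficient for $G$ whenever $G\in\mathcal S$. Put $\delta=re^{(1-6\eta)K}$. Then, for every $\tau>0$,*
$$\mathbb P(G\in\mathcal S)^2\le\mathbb P\big(G,G^\tau\in\mathcal S,\ \|v(G)-v(G^\tau)\|>\delta\big)+2\exp\left(-\frac{cKn\min(1,\tau/r^2)}{(1+K^{-1}\log(1/r))^3}\right).\tag{2}$$

A union bound over single vectors pays entropy $n\log(1/r)$, which is the source of the logarithm. We share this cost among $N$ outputs of the rule. Arranged as a Cantor set, these outputs are far enough apart for their slabs to be almost disjoint, while the average cost of describing one more of them does not grow with $N$. The use of a tree is inspired by [9]. Our tree, however, is extracted deterministically from a single trajectory, so no concentration of overlaps is needed.

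### 2.2. Controlling a fixed family of directions

**Lemma 2.2.** *Let $K\ge K_0(\eta,B)$. Let $G^{(1)},\dots,G^{(N)}$ be standard Gaussian matrices whose column tuples $(G_j^{(i)})_{i\le N}$, $j\le p$, are i.i.d. Fix unit vectors $u_i$, put $y_{ij}=\langle G_j^{(i)},u_i\rangle$, and assume*
$$\sum_{i'\ne i}\mathbb P(y_{i'1}\in J\mid y_{i1}\in J)\le\eta\quad\text{for every }i.\tag{3}$$
*Then the probability that every $u_i$ is within $r/K$ of a vector deficient for $G^{(i)}$ is at most $2^Ne^{-(1-3\eta)KnN}$.*

*Proof.* Give column $j$ the label $i$ if $y_{ij}\in J$ and $y_{i'j}\notin J$ for all $i'\ne i$. A column has at most one label. By (3), it has label $i$ with probability at least $(1-\eta)\varepsilon$.

Call $i$ *poor* if fewer than $2m$ columns have label $i$. For $S\subset\{1,\dots,N\}$, the number $Y$ of columns with a label in $S$ is binomial with mean at least $(1-\eta)Kn|S|$. For $K_0$ large, Markov's inequality applied to $\eta^Y$ gives
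$$\mathbb P(\text{all }i\in S\text{ are poor})\le\eta^{-2m|S|}e^{-(1-\eta)^2Kn|S|}\le e^{-(1-3\eta)Kn|S|}.\tag{4}$$

If $i$ is not poor, let $H_i$ be the matrix of the vectors $\Pi_{u_i}G^{(i)}_j$ for the first $2m$ columns labelled $i$. Suppose that $v$ is deficient for $G^{(i)}$ and $\|v-u_i\|\le r/K$. At least $m$ of these columns then satisfy $|\langle G_j^{(i)},v-u_i\rangle|>\eta r$. The component along $u_i$ contributes at most
$$|y_{ij}|\,\|v-u_i\|^2/2\le r/(2K^2)\le\eta r/2.$$
Hence $\|H_i^t(v-u_i)\|\ge\eta r\sqrt m/2$, and so $\|H_i\|\ge\eta K\sqrt m/2$.

Condition on all the labels. The matrices $H_i$ are then independent. The law of a column tuple labelled $i$ is at most twice its law conditioned only on $y_{ij}\in J$. Under the latter law, $\Pi_{u_i}G_j^{(i)}$ is standard Gaussian in $u_i^\perp$. Since $\sqrt n+\sqrt{2m}\le3\sqrt m$, we get, for $K_0$ large,
$$\mathbb P\big(\|H_i\|\ge\eta K\sqrt m/2\mid\text{labels}\big)\le4^me^{-m(\eta K/2-3)^2/2}\le e^{-Kn}.$$
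Multiply these bounds with (4), and sum over the $2^N$ possible sets of poor indices. ∎

To verify (3), note that standard jointly Gaussian variables $y,y'$ with correlation $q$ satisfy
$$\mathbb P(y'\in J\mid y)\le r/\sqrt{2\pi(1-q^2)}.\tag{5}$$

### 2.3. Extracting a Cantor set: proof of Proposition 2.1

Put $A=6/\eta$, $\lambda=\delta/r\ge1$ and $\tau_0=\min(\tau,r^2)$. Let $N=2^L$, where $L\ge0$ is minimal subject to $N\ge\log(1/r)/(\eta K)$. For $K_0$ large,
$$N\le1+\frac{2\log(1/r)}{\eta K},\qquad N\le n,\qquad (N-1)r\le\eta/2.\tag{6}$$
Choose an even integer $T$ with
$$4A^2N^4r^2/\tau_0\le T\le5A^2N^4r^2/\tau_0.$$

Let $E$ be the event that $G,G^\tau\in\mathcal S$ and $\|v(G)-v(G^\tau)\|\le\delta$. We have
$$\mathbb P(G,G^\tau\in\mathcal S)=\|P_{\tau/2}1_{\mathcal S}\|_{L^2}^2\ge\mathbb P(G\in\mathcal S)^2.$$
By (6) and the choice of $T$, it therefore suffices to prove
$$\mathbb P(E)\le2e^{-\eta KnN/T}.\tag{7}$$
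This is trivial if $T>KnN$, so assume $T\le KnN$.

**Step 1: A chain of outputs.** Let $G(0),\dots,G(T)$ be the stationary Markov chain with transition $G\mapsto G^\tau$. Let $\mathcal E$ be the event that $E$ holds for every consecutive pair. The operator $\mathsf Af(G)=\mathbb E[1_Ef(G^\tau)\mid G]$ is bounded and self-adjoint on $L^2$, because $E$ is symmetric and the chain is reversible. As $T$ is even, the spectral theorem and Jensen's inequality give
$$\mathbb P(\mathcal E)=\langle1,\mathsf A^T1\rangle\ge\langle1,\mathsf A1\rangle^T=\mathbb P(E)^T.\tag{8}$$
This use of reversibility, to treat success and stability together, is due to Huang and Sellke [10].

Fix a maximal $(r/K)$-separated subset $\mathcal N$ of the sphere. On $\{0,\dots,T\}\times\mathcal N$, define the pseudometric
$$d\big((t,u),(t',u')\big)=\max\left(\frac{\operatorname{sn}(u,u')}{\delta},\ \frac{\sqrt{\tau_0|t-t'|}}r\right).$$
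On $\mathcal E$, round $v(G(t))$ to a nearest $u_t\in\mathcal N$ and put $z_t=(t,u_t)$. Then
$$d(z_t,z_{t+1})\le2,\qquad d(z_0,z_T)\ge2AN^2.$$

**Step 2: The tree.** Set $a_l=A4^l$ for $1\le l\le L$. Then $a_l+2\le\frac54a_l$ and $\sum_l(a_l+2)\le2AN^2$. The *$l$-successor* of $z_t$ is the first later point of the chain at distance at least $a_l$ from $z_t$. Its distance from $z_t$ is at most $a_l+2$.

Start with the list $(z_0)$. For $l=L,\dots,1$, append the $l$-successor of every point currently in the list. These successors exist: each current point is within $\sum_{i>l}(a_i+2)$ of $z_0$, hence at distance at least $a_l$ from $z_T$.

The final list has $N$ points, indexed by binary words recording which successors were taken. If the highest position at which two words differ is $l$, their points are at distance at least
$$a_l-2\sum_{i<l}(a_i+2)\ge a_l/6.$$
For a given word, there are $2^{l-1}$ such words. Thus every $z$ in the list satisfies
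$$\sum_{z'\ne z}\frac1{d(z,z')}\le\sum_{l\ge1}\frac{6\cdot2^{l-1}}{A4^l}=\frac\eta2.\tag{9}$$

**Step 3: The probability of a given list.** Fix a deterministic list satisfying (9). For two of its points $(t,u)$ and $(t',u')$ at distance $d$, the correlation of $\langle G(t)_1,u\rangle$ and $\langle G(t')_1,u'\rangle$ is $q=e^{-\tau|t-t'|}\langle u,u'\rangle$. Since $\delta\ge r$,
$$1-q^2\ge\max\big(\operatorname{sn}(u,u')^2,\ 1-e^{-2\tau_0|t-t'|}\big)\ge\tfrac12\min(1,r^2d^2).$$
The bound (5) is therefore at most $r+1/d$. By (6) and (9), condition (3) holds, so Lemma 2.2 applies to the list.

**Step 4: Counting lists.** There are at most $(3K/r)^n$ choices for $z_0$. The direction of an $l$-successor of $(t,u)$ lies within $\sqrt2(a_l+2)\delta$ of $u$ or of $-u$. This leaves at most $(T+1)(8a_l\lambda K)^n$ choices for that successor. There are $2^{L-l}$ successors at level $l$, and $\sum_ll\,2^{L-l}\le2N$. The number of possible lists is thus at most
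$$r^{-n}\big[(T+1)(128A\lambda K)^n\big]^N.$$
Now $r^{-n}\le e^{\eta KnN}$, $T+1\le2Kn^2\le(8K)^n$ and $\lambda=e^{(1-6\eta)K}$. Lemma 2.2 and a union bound give
$$\mathbb P(\mathcal E)\le\big(2048AK^2e^{-2\eta K}\big)^{nN}\le e^{-\eta KnN}$$
for $K_0$ large. Together with (8), this proves (7). ∎

### 2.4. From many columns to well conditioned columns

**Lemma 2.3.** *Assume (H). There is an integer $B=B(\rho,\beta)$ such that, w.h.p., every set of $Bn$ column indices contains a set $I$ with $|I|=s$ and $\sigma_{\min}(X_I)\ge\rho$.*

*Proof.* See Appendix A. ∎

Use this value of $B$. Given $K$ with $K_0\le K=O(\ell)$, choose $J=[-r/2,r/2]$ of Gaussian measure $K/\alpha$. Then $K/\alpha\le r=(1+o(1))\sqrt{2\pi}K/\alpha$, so $J$ meets the conditions of Section 2.1 for large $n$. By Lemma 2.3, w.h.p.
$$\Gamma(X,v)\le(1+2\eta+o(1))\,\frac K\ell\,\gamma_*\quad\text{for every }v\text{ that is not deficient}.\tag{10}$$

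Take $K=(1-b+\eta)\ell/(1-6\eta)$. Then $\delta\ge\alpha^{-b+\eta}\ge2\alpha^{-b}$ for large $n$. The last term of (2) is at most $2\exp(-c'\min(n\ell,\tau/\tau_*))$ for some $c'>0$ independent of $n$. It tends to zero when $\tau/\tau_*\to\infty$.

Given a $(\tau,\alpha^{-b})$-stable rule, fix its seed and apply (2) with $\mathcal S=\{G:v(G)\text{ is deficient}\}$. Averaging over the seed and using Jensen's inequality shows that $v(G)$ is w.h.p. not deficient. Since $\eta$ is arbitrary, (10) proves the upper bound in part 1.

For $b=0$ we have $\delta\ge2$, so the argument, with $\tau=1$, applies to every rule. Apply it to a near maximizer of $\Gamma(X,\cdot)$ selected from a countable dense set. This gives $\gamma_{s,\rho}(X)\le(1+o(1))\gamma_*$ w.h.p.

### 2.5. Searching a fixed cap

We turn to the lower bound in part 1, which is trivial for $b=1$. Let $b<1$ and fix $\eta<(1-b)/4$. Put
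$$h=(1-b-4\eta)\sqrt n\,\gamma_*.$$
The Gaussian measure $\varepsilon$ of $[-h,h]$ satisfies $p\varepsilon\le(1-b-4\eta)n\ell$. Define
$$U_j=\big\{v\in S^{n-1}:\ \|v-e_1\|<\alpha^{-b}/2,\ \ |\langle G_i,v\rangle|>h\text{ for all }i\le j\big\}.$$
By the volumetric bound, $\nu(U_0)\ge(\alpha^{-b}/5)^n$. We add the constraints one at a time, as in Talagrand's treatment of the perceptron [16]. Set $f_j=1-\nu(U_j)/\nu(U_{j-1})$ if
$$\nu(U_{j-1})\ge\alpha^{-(1-2\eta)n},\tag{11}$$
and $f_j=0$ otherwise. Given the earlier columns, $f_j\in[0,1]$ has mean and variance at most $\varepsilon$. Since $p\varepsilon=o(n^2)$, Chebyshev's inequality for the associated martingale gives $\sum_jf_j\le p\varepsilon+n$ w.h.p.

Next we show that $\max_jf_j\le\eta$ w.h.p. Put $k=\lceil\sqrt n\rceil$ and $\theta=\alpha^{-1+\eta}$. The unit vectors within $\theta$ of a subspace of dimension at most $k$ are covered by $(3/\theta)^k$ sets of diameter at most $4\theta$. By (1), their measure is at most $12^n\theta^{n-1-k}$.

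Condition on the first $j-1$ columns, assume (11), and sample $v_1,\dots,v_k$ independently and uniformly from $U_{j-1}$. Each $v_i$ is at distance at least $\theta$ from the span of its predecessors, except with probability at most
$$k\,12^n\theta^{n-1-k}\alpha^{(1-2\eta)n}\le e^{-\eta n\ell/2}.$$
For such a tuple, successive Gaussian conditioning shows that all the $|\langle G_j,v_i\rangle|$ are at most $h$ with probability at most $\varepsilon(h/\theta)^{k-1}$. Hence
$$\mathbb Ef_j^k\le e^{-\eta n\ell/2}+\varepsilon(h/\theta)^{k-1}.$$
Since $h/\theta=O(\ell\alpha^{-\eta})$ and $p=ne^\ell$, we obtain $\sum_j\mathbb P(f_j>\eta)\le\sum_j\eta^{-k}\mathbb Ef_j^k\to0$.

Work on these two events. We have $-\log(1-f_j)\le(1+\eta)f_j$. So, as long as (11) holds,
$$\log\nu(U_j)\ge-n(b\ell+\log5)-(1+\eta)(p\varepsilon+n)\ge-(1-3\eta)n\ell-O(n).$$
For large $n$ this implies (11) at the next step. By induction, $U_p\ne\emptyset$ w.h.p.

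Let the rule output the first point of a fixed dense sequence that lies in the open set $U_p$, or $e_1$ if there is none. Any two outputs are within $\alpha^{-b}$, so the rule is $(\tau,\alpha^{-b})$-stable for every $\tau$. Moreover, w.h.p.,
$$\Gamma(X,v)\ge\min_j|\langle X_j,v\rangle|\ge(1-b-4\eta-o(1))\gamma_*.$$
Letting $\eta\to0$ slowly completes part 1. The case $b=0$ also completes the proof that $\gamma_{s,\rho}(X)/\gamma_*\to1$.

### 2.6. Constructing a rule that ignores small noise

Fix a small $\eta>0$ and put $h=(1-\eta)\sqrt n\,\gamma_*$. Let $\phi$ be the even continuous function that equals $0$ on $[0,(1-\eta)h]$, equals $1$ on $[h,\infty)$, and is affine in between. For a standard Gaussian $g$, write $\mathbb E\phi(g)^2=1-\varepsilon$. Then
$$p\varepsilon\le(1-\eta)n\ell,\qquad\mathbb E\phi'(g)^2\le1/(\eta h).$$
Define
$$w_G(u)=\prod_{j=1}^p\phi(\langle G_j,u\rangle)^2,\qquad Z=\int w_G\,d\nu.$$

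**Step 1: The concentration of $Z$.** Let $R(q)$ be the covariance of $1-\phi^2$ evaluated at two standard Gaussians with correlation $q$. Then
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\left(1+\frac{R(q)}{(1-\varepsilon)^2}\right)^p,$$
where on the right $q$ is the inner product of two independent uniform unit vectors. Put $\theta=\alpha^{-1+\eta/2}$ and $q_0=\sqrt{1-\theta^2}$.

We always have $R(q)\le\varepsilon(1-\varepsilon)$. By (1), the range $|q|>q_0$ contributes at most $\theta^{n-1}e^{p\varepsilon/(1-\varepsilon)}=o(1)$.

Since $\phi$ is even, $R$ is a power series in $q^2$ with nonnegative coefficients and no constant term. Also $R(q_0)\le\varepsilon h/\theta$, as in (5). For $|q|\le q_0$ it follows that
$$pR(q)\le2p\varepsilon hq^2/\theta=o(n)\,q^2.$$
Comparison with Gaussian moments gives $\mathbb Ee^{tq^2}\le(1-2t/n)^{-1/2}$ for $0\le t<n/2$. So this range contributes at most $1+o(1)$. Hence $Z/\mathbb EZ\to1$ in probability.

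**Step 2: The effect of noise.** The Hermite expansion gives
$$0\le\mathbb E\phi^2-\mathbb E[\phi P_\tau\phi]\le\tau\,\mathbb E\phi'^2.$$
By independence of the columns,
$$\mathbb E\int\big(\sqrt{w_G}-\sqrt{w_{G^\tau}}\big)^2d\nu\le\frac{2p\tau}{\eta h}(1-\varepsilon)^{p-1}=O(\tau/\tau_*)\,\mathbb EZ.$$
If $\tau/\tau_*\to0$, the Cauchy–Schwarz inequality yields $\mathbb E\int|w_G-w_{G^\tau}|\,d\nu=o(\mathbb EZ)$.

**Step 3: Sampling.** We use correlated rejection sampling (see [8]). The seed is an i.i.d. sequence $(u_i,\xi_i)$, uniform on $S^{n-1}\times[0,1]$. The rule outputs the first $u_i$ with $\xi_i<w_G(u_i)$, or $e_1$ if there is none. When $Z>0$, consider the first index accepted for at least one of $G$ and $G^\tau$. The outputs agree if it is accepted for both, so
$$\mathbb P\big(v(G)\ne v(G^\tau)\mid G,G^\tau\big)\le\frac1Z\int|w_G-w_{G^\tau}|\,d\nu.$$
By Steps 1 and 2, the rule is $(\tau,0)$-stable. W.h.p. its output has positive weight, and therefore $\Gamma(X,v)\ge((1-\eta)^2-o(1))\gamma_*$. Letting $\eta\to0$ slowly proves part 2. ∎

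## 3. Proof of Theorem 1.4 and Corollary 1.5

### 3.1. Bang's algorithm

Start from any signs $\sigma_j$ and put $w=\sum_j\sigma_jX_j$. While some $j$ has $\sigma_j\langle X_j,w\rangle<1/2$, flip $\sigma_j$. Each flip increases $\|w\|^2$ by more than $2$, and $\|w\|^2\le p\|X\|^2\le p^2$. The process thus stops after at most $p^2/2$ flips. Then $v=w/\|w\|$ satisfies
$$\Gamma(X,v)\ge\min_j|\langle X_j,v\rangle|\ge\frac1{2\sqrt p\,\|X\|}.$$
Under (H), $\|X\|\le(1+o(1))\sqrt{p/n}$ w.h.p. This proves part 1.

### 3.2. Removing the logarithm for stable rules

Here and in Section 3.3, take $\eta=1/12$, $B$ from Lemma 2.3, the constant $K=K_0(\eta,B)$, and $J$ as in Section 2.4. Then $r\asymp1/\alpha$ and $\delta\ge r\ge K/\alpha$. By (10), w.h.p. every vector that is not deficient satisfies $\Gamma(X,v)\le C\sqrt n/p$, with $C=2K$.

The last term of (2) is at most
$$2\exp\big(-c'n\min(1,\tau\alpha^2)/\ell^3\big).\tag{12}$$
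It tends to zero if $\ell^3=o(n)$ and $\tau/(\ell^2\tau_*)\to\infty$. Part 2 now follows as in Section 2.4.

### 3.3. Polynomials below the critical degree

Let $F$ be normalized of degree $D\le n\alpha^{2-\vartheta}$, and set
$$\mathcal S=\{G:\ \|F(G)\|\ge\mu,\ \widehat F(G)\text{ is deficient for }G\}.$$
We must show that $\mathbb P(G\in\mathcal S)\to0$. Put
$$M=\lceil\alpha^{\vartheta/8}\rceil,\qquad\omega=\frac M{\alpha\sqrt n},\qquad e^{-\tau}=\cos\omega.$$
Then $n\tau\alpha^2\ge M^2/2$, so (12) tends to zero. By (2), it remains to prove
$$\mathbb P\big(G,G^\tau\in\mathcal S,\ \|\widehat F(G)-\widehat F(G^\tau)\|>r\big)\to0.\tag{13}$$
A general polynomial of degree $D$ need not be this stable. We show that success itself forces $\widehat F$ to move slowly.

Consider the stationary process
$$G(x)=\cos(xM\omega)\,G+\sin(xM\omega)\,G',\qquad f(x)=F(G(x)).$$
It satisfies $G(0)=G$ and $G(1/M)=G^\tau$. Call $x\in M^{-1}\mathbb Z$ *good* if $G(x)\in\mathcal S$. Implied constants below may depend on $\vartheta,\mu,\rho,\beta$.

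**Step 1: Approximation by a curve of bounded degree.** The Hermite expansion gives
$$\mathbb E\langle f(0),f(x)\rangle=\sum_{d\le D}w_d\cos^d(xM\omega),\qquad w_d\ge0,\quad\sum_dw_d\le1.$$
The function $\cos^d$ is the characteristic function of a sum of $d$ independent signs, whose moment of order $2i$ is at most $(2i-1)!!\,d^i$. Differentiating $2i$ times gives, for each fixed $i$,
$$\mathbb E\|f^{(i)}(x)\|^2\le(2i-1)!!\,(DM^2\omega^2)^i=O(\alpha^{-i\vartheta/2}).$$

Take $k=\lceil12/\vartheta\rceil$. The Taylor coefficients of $f$ at $0$ of orders $1,\dots,k-1$ tend to zero in probability. The remainder on $[0,1]$ is at most $\int_0^1\|f^{(k)}\|$, which has mean $O(\alpha^{-3})$. So w.h.p., if $0$ is good, $f/\|f(0)\|$ is uniformly within $\alpha^{-2}$ on $[0,1]$ of a curve
$$Q(x)=\sum_{i<k}c_ix^i,\qquad\|c_0\|=1,\qquad\|c_i\|\le\frac1{4k^2}\quad(i\ge1).$$
Such curves satisfy $\frac34\le\|Q\|\le\frac54$ and $\|Q'\|\le\frac14$ on $[0,1]$.

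Taking nets for the coefficients gives a deterministic family $\mathcal Q$ of $e^{O(n\ell)}$ such curves which is $\alpha^{-2}$-dense among them in the uniform norm. Thus w.h.p., if $0$ is good, some $Q\in\mathcal Q$ satisfies
$$\sup_{x\in[0,1]}\|\widehat F(G(x))-\widehat Q(x)\|\le6\alpha^{-2}=o(r),\qquad\text{where }\widehat Q=Q/\|Q\|.\tag{14}$$

**Step 2: The good outputs form few clusters.** Put $N=\lceil\ell^2\rceil$. Fix $Q\in\mathcal Q$ and grid points $x_1,\dots,x_N\in[0,1]$ such that the vectors $\widehat Q(x_i)$ are $12Nr$-separated for $\operatorname{sn}$. By (5), condition (3) holds for these vectors and the matrices $G(x_i)$. Summing the bound of Lemma 2.2 over all such choices gives
$$e^{O(n\ell)}(M+1)^N2^Ne^{-3KnN/4}=o(1).$$
Hence w.h.p., for a curve $Q$ satisfying (14), the vectors $\widehat Q(x)$ at good points of $[0,1]$ contain no separated family of size $N$. They are then covered by fewer than $N$ balls of $\operatorname{sn}$-radius $12Nr$.

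**Step 3: Good points are numerous.** Call a good point $x$ *isolated* if $[x,x+1]$ contains at most $M/\ell$ good points. Looking at the first isolated point of $[0,1]$ shows that this interval contains at most $M/\ell$ isolated points. By stationarity, $0$ is isolated with probability at most $1/\ell$.

Combine this with Step 2. W.h.p., if $0$ is good, there is a unit vector $u$ such that $\|\Pi_uQ(x)\|\le15Nr$ at $M/(\ell N)$ or more grid points of $[0,1]$.

**Step 4: Interpolation.** Since $M/(\ell N)\to\infty$, we can choose $k$ of these points at mutual distances at least $1/(2k\ell N)$. Lagrange interpolation gives
$$\sup_{[0,1]}\big(\|\Pi_uQ\|+\|\Pi_uQ'\|\big)=O(r\ell^{3k})=o(1).$$
In particular, $|\langle Q,u\rangle|\ge1/2$ on $[0,1]$. The curve
$$\frac Q{|\langle Q,u\rangle|}=\pm u+\frac{\Pi_uQ}{|\langle Q,u\rangle|},$$
in which the sign is constant, has norm at least $1$ and derivative $O(r\ell^{3k})$. Normalization is $1$-Lipschitz outside the open unit ball, so
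$$\|\widehat Q(0)-\widehat Q(1/M)\|=O(r\ell^{3k}/M)=o(r).$$
With (14), this proves (13), and part 3 follows.

### 3.4. Polynomials above the critical degree

Huang and Sellke [10] obtain polynomial optimizers by truncating the Hermite expansion of a noise-stable function. We follow that idea, adding a majority step to reach the accuracy needed here.

Put $\tau=n/p^2$ and $\tau'=\tau/(96\log p)$, so that $\tau+\tau'=o(\tau_*)$. Take the $(\tau+\tau',0)$-stable rule $v$ of Section 2.6. By averaging, we may fix its seed while retaining both stability and near optimality. The rule then takes countably many values.

For each value $u$, let $g_u=P_\tau1_{\{v=u\}}$. These functions sum to $1$, and each is $(2\tau)^{-1/2}$-Lipschitz by Gaussian integration by parts. Define $\tilde v=u$ on $\{g_u>1/2\}$, and $\tilde v=0$ outside these disjoint sets.

By stability and Markov's inequality, w.h.p. $P_{\tau'}g_u(G)\ge3/4$ for $u=v(G)$. Fix such a $G$. The variable $g_u(G^{\tau'})$ is a $\sqrt{\tau'/\tau}$-Lipschitz function of the fresh noise, so
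$$\mathbb P\big(g_u(G^{\tau'})\le1/2\mid G\big)\le e^{-\tau/(32\tau')}=p^{-3}.$$
Hence $\|P_{\tau'}\tilde v(G)-v(G)\|\le2p^{-3}$.

Let $F$ be the Hermite truncation of $P_{\tau'}\tilde v$ at degree
$$D=\lceil3\log(p)/\tau'\rceil=O(n\alpha^2\log^2p).$$
It is normalized, and the truncation error in $L^2$ is at most $e^{-\tau'D}\le p^{-3}$. Thus $\|F(G)-v(G)\|\le p^{-2}$ w.h.p. Each function $v\mapsto\|X_I^tv\|_\infty$ is $1$-Lipschitz, and $p^{-2}=o(\gamma_*)$. This proves part 4. ∎

### 3.5. From the central slab to any interval

We prove Corollary 1.5. By symmetry, assume that $\mathcal I\cap[0,\infty)$ carries at least half the measure of $\mathcal I$. Let its endpoints be $a<a'\le\infty$, and put $r_0=\min(a'-a,1/(1+a))$.

Let $\varphi$ be the Gaussian density. The tail bound $1-\Phi(a)\le2\varphi(a)/(1+a)$ gives $\varepsilon_{\mathcal I}\le4r_0\varphi(a)$. On $[a,a+r_0]$, the density is at least $e^{-3/2}\varphi(a)$. Let $J$ be the middle third of this interval and put $r=r_0/3$. Then $J\subset[-1/r,1/r]$, its measure is at least $\varepsilon_{\mathcal I}/(12e^{3/2})$, and its $r/12$-neighbourhood lies in $\mathcal I$.

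For a suitable absolute $C_0$, Proposition 2.1 thus applies with $\eta=1/12$ and $B=1$. Let $\mathcal S$ be the event that both alternatives of the corollary fail. On $\mathcal S$, the vector $\widehat F(G)$ is deficient.

Let $D\ge1$, with $D=o(n)$, bound the degree of $F$, and take $\tau=r^2/\sqrt{Dn}$. We have $\mathbb E\|F(G)-F(G^\tau)\|^2\le2D\tau$, and normalization is $\mu^{-1}$-Lipschitz on vectors of norm at least $\mu$. Since $\delta\ge r$, (2) gives
$$\mathbb P(G\in\mathcal S)^2\le2\mu^{-2}\sqrt{D/n}+2e^{-c_{\mathcal I}\sqrt{n/D}}\to0,$$
where $c_{\mathcal I}>0$ depends only on $\mathcal I$. ∎

## Appendix A. Proof of Lemma 2.3

Choose $t$ with $\sqrt\beta<t<1-\rho$, and then an integer $B$ with $t^2B/(\sqrt B+3)^2>\beta$. Put $m=Bn$ and $k=\lceil\sqrt{n\log p}\rceil$. Then $\log p=o(k)$ and $k=o(n)$.

Let $\|M\|_{(k)}$ be the Euclidean norm of the $k$ largest singular values of $M$. This is a norm dominated by $\|M\|_F$. For $|S|=m$, we have $\mathbb E\|G_S\|_{(k)}\le\sqrt k(\sqrt m+\sqrt n)$. Gaussian concentration gives
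$$\mathbb P\big(\|G_S\|_{(k)}>\sqrt k(\sqrt m+2\sqrt n)\big)\le e^{-kn/2}.$$
There are at most $p^m=e^{o(kn)}$ such sets $S$. After normalizing the columns, we find that w.h.p.
$$\|X_S\|_{(k)}\le\sqrt k(\sqrt B+3)\quad\text{for all }|S|=m.$$

Fix $S$, and let $\Pi$ project onto the orthogonal complement of the $k$ leading left singular vectors of $X_S$. Then
$$\|\Pi X_S\|\le\sqrt B+3,\qquad\|\Pi X_S\|_F^2\ge m-k(\sqrt B+3)^2=(1-o(1))m.$$
For large $n$, Theorem 1.1 applied to $\Pi X_S$ yields $I\subset S$ with $|I|\ge\beta n$ and
$$\sigma_{\min}(X_I)\ge\sigma_{\min}(\Pi X_I)\ge(1-t)(1-o(1))\ge\rho.$$
Any $s$ elements of $I$ have the required property. ∎
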